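\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1 , #2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\oc}{\mathsf{c}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\EE}{\mathsf{E}}
\DeclareMathOperator{\PP}{\mathsf{P}}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\sbjto}{subject\;to}

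\title[Ascent-descent for noiseless Linear Inverse Problems]{Ascent-descent for noiseless Linear Inverse Problems: convergence and the limit law of its rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sheriff and Chatterjee rewrote the Linear Inverse Problem (LIP) as a min-max problem whose objective contains a square root, and proposed to solve it by plain ascent-descent. When the \(n\) measurements are exact, the square root curves the objective in only one direction. We ask whether one direction is enough. For every gauge cost and explicit constant step sizes, we give a necessary and sufficient condition for the iterates to converge from all initial points. For Gaussian measurements the condition holds almost surely whenever the LIP recovers the signal. For polyhedral costs the convergence is then linear, and we determine its local exponential rate \(\Gamma\). If the signal lies on a face whose dimension \(d\) is proportional to \(n\), then \(d^3\Gamma\) converges in law to the square of an exponential random variable with an explicit parameter. Neither the step sizes nor the curvature are sent to zero.
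\end{abstract}

\maketitle

\section{Introduction}
In a Linear Inverse Problem (LIP) one has to reconstruct a signal \(f\in\R^K\) from \(n\) linear measurements \(x=\phi f\), usually with \(n<K\). Sparse vectors are reconstructed by minimizing the \(\ell_1\)-norm, low rank matrices by minimizing the nuclear norm, and signals built from a few atoms by minimizing the gauge of the convex hull of the atoms \cite{CRPW}. With exact measurements, each of these methods has the form
\begin{equation}\label{eq:lip}
\begin{cases}
\begin{aligned}
&\minimize_{f\in\R^K} && c(f)\\
&\sbjto && \phi f=x .
\end{aligned}
\end{cases}
\end{equation}

Sheriff and Chatterjee \cite{SC} showed that \eqref{eq:lip} is equivalent to
\begin{equation}\label{eq:minmax}
\min_{c(h)\le 1}\ \sup_{\ip{\lambda}{x}>0}\quad 2\sqrt{\ip{\lambda}{x}}-\ip{\lambda}{\phi h}.
\end{equation}
Their reformulation also allows an error tolerance \(\epsilon\), in which case \(\ip{\lambda}{x}\) is replaced by \(\ip{\lambda}{x}-\epsilon\nm{\lambda}\). They proposed to alternate gradient ascent in \(\lambda\) with projected gradient descent in \(h\). They tested this for \(\epsilon>0\) and did not analyse its convergence. The later work \cite{SRM} obtains accelerated methods from strong concavity in \(\lambda\), and it assumes \(\epsilon>0\).

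For \(\epsilon=0\) it is not clear that the iteration should work. It is a method of Arrow--Hurwicz type \cite{AHU}, with no extrapolation or averaging. On bilinear problems the iterates of such methods cycle \cite{BGP,HXY}, although their averages may converge \cite{NIKD}. The objective in \eqref{eq:minmax} differs from a bilinear function by a term whose Hessian has rank one. This leads to our question: \emph{does the single direction of curvature supplied by the square root make ascent-descent converge, and if so, how fast?}

Two lines of earlier work bear on this question. Holding and Lestas \cite{HL} showed that, in continuous time, the limiting trajectories of constrained saddle point dynamics solve linear differential equations. Wang and Chizat \cite{WC} showed that, in smooth unconstrained games with invertible Jacobian, any non-zero curvature generically gives local convergence for small steps. They also expanded the rate to first order as the curvature tends to zero in a fixed dimension \(d\). For curvature of rank one they bounded the mean of the first order coefficient from below by a multiple of \(d^{-3}\), and reported numerical evidence that this order is correct \cite[Propositions 3.1 and 3.3]{WC}. These results do not give global convergence of the projected iteration with fixed steps. They also do not give the rate when the curvature is fixed and the dimension grows.

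In this article we settle both points for \eqref{eq:minmax}. Theorem \ref{thm:convergence} shows that the iteration converges from every initial point if and only if the problem has no \emph{resonance}, a geometric condition that does not involve the step sizes. Theorem \ref{thm:rate}, our main result, treats polyhedral costs and Gaussian measurements. It shows that the local rate \(\Gamma\) satisfies
\[
\PP\big(d^3\,\Gamma>t\big)\longrightarrow e^{-\Theta\sqrt t}
\]
with an explicit constant \(\Theta\). Here \(d\) is the dimension of the face that carries the signal, so that \(d+1\) is the sparsity in basis pursuit. One direction of curvature therefore suffices, but each digit of accuracy asymptotically costs about \(d^3\) iterations in the worst case. The constant \(\Theta\) contains a factor that the first order expansion misses. Because of it, adding curvature beyond a certain level slows the method down.

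The rate is governed by a rank one non-Hermitian perturbation of a random matrix. Such perturbations model chaotic scattering with one open channel. See \cite{FM,FS} for computations of resonance widths in the physics literature, and \cite{Kozhan} for exact joint eigenvalue densities. Our proof does not use those formulae. It rests on a law of large numbers for the \emph{level curvatures} of a Wishart matrix. The limiting density is the one proposed by Zakrzewski and Delande \cite{ZD} and derived for the Gaussian orthogonal ensemble by von Oppen \cite{vO}. We obtain it from an identity that is exact in every dimension.

Section \ref{sec:results} describes the algorithm, states the results and applies them to standard problems. Section \ref{sec:proofs} contains the proofs.

\section{Formal problem statement and main results}\label{sec:results}
All spaces carry their Euclidean inner products. We write \(\phi^\dagger\) for the adjoint of the linear map \(\phi:\R^K\to\R^n\), and \(\nm{\phi}\) for its operator norm.

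\begin{assumption}
The cost \(c:\R^K\to[0,+\infty[\) is positively homogeneous of order one, and the set \(V_c\coloneqq\{h: c(h)\le1\}\) is convex and compact. The vector \(x\) is a non-zero element of \(\image(\phi)\).
\end{assumption}

Let \(\oc>0\) be the optimal value of \eqref{eq:lip}. Let \(\pi_c\) be the projection onto \(V_c\), and let \(N(h)\) be the normal cone to \(V_c\) at \(h\). By \cite[Theorem 2.10 and Proposition 3.10]{SC}, the saddle points of \eqref{eq:minmax} form the non-empty set \(Z=\mathcal H\times\Lambda\), where
\begin{equation}\label{eq:saddle}
\begin{aligned}
\mathcal H&=\{h\in V_c:\ \phi h=x/\oc\},\\
\Lambda&=\{\lambda:\ \ip{\lambda}{x}=\oc^2,\ \ip{\lambda}{\phi h}\le \oc\text{ for all }h\in V_c\}.
\end{aligned}
\end{equation}
The solution set of \eqref{eq:lip} is \(\oc\,\mathcal H\). Let \(\mathcal F\) be the smallest face of \(V_c\) that contains \(\mathcal H\), and let \(T\) be the linear space parallel to \(\mathcal F\). We put \(d\coloneqq\dim T\), write \(P_T\) for the orthogonal projection onto \(T\), and write \(A\) for the restriction of \(\phi\) to \(T\).

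If \(V_c\) is a polytope, strict complementarity in linear programming \cite{GT} provides \((h^\circ,\lambda^\circ)\in Z\) such that \(h^\circ\) lies in the relative interior of \(\mathcal F\), and \(\mathcal F\) is exactly the set of maximizers of \(\ip{\phi^\dagger\lambda^\circ}{\cdot}\) on \(V_c\). We call such a saddle point \emph{strict}. At a strict saddle point, \(\phi^\dagger\lambda^\circ\) is interior to \(N(h^\circ)\) relative to \(T^\perp\).

\subsection{The algorithm}
Fix a number \(\oc_0\in\,]0,\oc[\) and let \(\theta(s)\coloneqq\max\{s,\oc_0^2\}^{-1/2}\). From any \(z_0=(h_0,\lambda_0)\), define \(z_k=(h_k,\lambda_k)\) by
\begin{equation}\label{eq:iteration}
\begin{cases}
\lambda_{k+1}=\lambda_k+\alpha\big(\theta(\ip{\lambda_k}{x})\,x-\phi h_k\big),\\
h_{k+1}=\pi_c\big(h_k+\beta\,\phi^\dagger\lambda_{k+1}\big),
\end{cases}
\end{equation}
where the constant step sizes \(\alpha,\beta>0\) satisfy
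\begin{equation}\label{eq:steps}
\alpha\beta\nm{\phi}^2\le1,\qquad 2\alpha\nm{x}^2\le\oc_0^3 .
\end{equation}

\begin{remark}
The floor \(\oc_0^2\) serves to keep the square root defined. Let \(R\coloneqq\max_{h\in V_c}\ip{x}{\phi h}\), so that \(\nm{x}^2/R\le\oc\). Suppose that \(\oc_0<\nm{x}^2/R\) and \(\ip{\lambda_0}{x}\ge\oc_0^2\). By \eqref{eq:steps} the function \(s\mapsto s+\alpha\nm{x}^2/\sqrt s\) increases on \([\oc_0^2,+\infty[\). Induction then gives
\[
\ip{\lambda_{k+1}}{x}\ge\oc_0^2+\alpha\big(\nm{x}^2/\oc_0-R\big)\ge\oc_0^2 .
\]
In this case the floor is never used, and \eqref{eq:iteration} is \cite[Algorithm 1]{SC} for exact measurements, with constant step sizes and one ascent step per descent step.
\end{remark}

\subsection{Convergence}
\begin{definition}\label{def:resonance}
A \emph{resonance} consists of a saddle point \((h,\lambda)\in Z\), a vector \(v\) with \(\phi v\neq0\), and a real number \(\ell\), such that
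\[
h\pm v\in V_c,\qquad \phi^\dagger\lambda\pm(\phi^\dagger\phi v-\ell v)\in N(h),\qquad \ip{\phi v}{x}=0 .
\]
\end{definition}

The first two conditions allow an oscillation along \(v\) that the projection does not damp. The third says that the square root does not damp it either.

\begin{theorem}\label{thm:convergence}
Let the step sizes satisfy \eqref{eq:steps}.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item The iteration \eqref{eq:iteration} converges to a saddle point from every initial point if and only if there is no resonance. In that case \(\sqrt{\ip{\lambda_k}{x}}\,h_k\) converges to a solution of \eqref{eq:lip}.
\item There is no resonance if
\begin{equation}\label{eq:K}
\ip{Av}{x}\neq0\quad\text{for every eigenvector \(v\) of \(A^\dagger A\) with \(Av\ne0\).}
\end{equation}
\item If \(V_c\) is a polytope, then \eqref{eq:K} is also necessary for the absence of resonances, and under \eqref{eq:K} every orbit converges at a geometric rate.
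\end{enumerate}
\end{theorem}

Condition \eqref{eq:K} is the eigenvector test for observability in linear control. It is the analogue for \eqref{eq:minmax} of the local criterion in \cite[Theorem 2.1]{WC}.

\begin{corollary}\label{cor:gaussian}
Fix \(f\neq0\). Let \(\phi\) have independent \(\mathcal N(0,1/n)\) entries and let \(x=\phi f\). Almost surely, the following hold for all initial points and all step sizes that satisfy \eqref{eq:steps}.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item If \(f\) is the unique solution of \eqref{eq:lip}, then \(\sqrt{\ip{\lambda_k}{x}}\,h_k\to f\).
\item If \(V_c\) is a polytope, then \(z_k\) converges geometrically to a saddle point, whether or not \eqref{eq:lip} recovers \(f\).
\end{enumerate}
\end{corollary}

\subsection{The rate of convergence}
Suppose that \(V_c\) is a polytope, that \eqref{eq:lip} has a unique solution \(f\), and that \eqref{eq:steps} and \eqref{eq:K} hold. Define the \emph{local rate} \(\Gamma\) by
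\[
e^{-\Gamma}\coloneqq\sup_{z_0}\ \limsup_{k\to\infty}\ \nm{z_k-z_\infty}^{1/k},
\]
where \(z_\infty\coloneqq\lim z_k\) and \(z_0\) ranges over a sufficiently small neighbourhood of a strict saddle point. By Lemma \ref{lem:spectrum} below, \(\Gamma\) does not depend on the choice of that point. The parameters that enter its asymptotics are
\begin{equation}\label{eq:parameters}
\rho\coloneqq\frac dn,\qquad \kappa\coloneqq\frac{\nm{P_Tf}^2}{\nm{f}^2},\qquad a\coloneqq\alpha\beta,\qquad \gamma\coloneqq\frac{\alpha\nm{f}^2}{2\,c(f)^3}.
\end{equation}
The number \(\gamma\) measures the curvature felt in one ascent step.

\begin{theorem}\label{thm:rate}
For every \(n\), fix a dimension \(K\), a polytope \(V_c\subset\R^K\), a signal \(f\ne0\) and numbers \(\alpha,\beta,\oc_0\). Let \(T\) and \(d\) refer to the smallest face that contains \(f/c(f)\). Let \(\phi\) have independent \(\mathcal N(0,1/n)\) entries and let \(x=\phi f\). Assume that, as \(n\to\infty\),
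\begin{itemize}[leftmargin=*]
\item with probability tending to one, \(f\) is the unique solution of \eqref{eq:lip} and \eqref{eq:steps} holds;
\item the parameters \eqref{eq:parameters} converge, and their limits, denoted by the same letters, satisfy \(0<\rho<1\), \(\kappa<1\), \(a>0\) and \(\gamma>0\).
\end{itemize}
Then for every \(t>0\),
\begin{equation}\label{eq:limit}
\PP\big(d^3\,\Gamma>t\big)\longrightarrow e^{-\Theta\sqrt t},\qquad
\Theta\coloneqq\frac{2}{\sqrt{\pi\gamma}}\ \EE\sqrt{\frac{1+\gamma\ell G+\gamma^2\ell G^2/a}{v(\ell)}} .
\end{equation}
Here \(v(\ell)\coloneqq\kappa\ell+(1-\kappa)\rho\) and
\begin{equation}\label{eq:SG}
G\coloneqq v(\ell)S+\kappa-\frac{(1-\kappa)(1-\rho)}{\ell},\qquad
S\coloneqq\frac{1-\rho-\ell+\tau\sqrt{4\rho-(\ell-1-\rho)^2}}{2\rho\ell}.
\end{equation}
The random variables \(\ell\) and \(\tau\) are independent. The first has the Marchenko--Pastur density \(\sqrt{4\rho-(\ell-1-\rho)^2}/(2\pi\rho\ell)\) on \([\ell_-,\ell_+]\), where \(\ell_\pm\coloneqq(1\pm\sqrt\rho)^2\). The second has the density \(\frac12(1+\tau^2)^{-3/2}\) on \(\R\).
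\end{theorem}

\begin{remark}
The polytope and the signal enter \eqref{eq:limit} only through the parameters \eqref{eq:parameters}. A first order expansion in the curvature amounts to replacing the numerator under the square root by \(1\). To see what this misses, note that \eqref{eq:steps} forces \(a\ell_+\le1\), and hence \(|\gamma\ell G|\le\frac12(1+\gamma^2\ell G^2/a)\). Up to factors that depend only on \(\rho\) and \(\kappa\), the scale of the limit law is therefore
\[
\Theta^{-2}\asymp\frac{\gamma a}{a+\gamma^2}.
\]
It grows like \(\gamma\) while \(\gamma\ll\sqrt a\), and it decays like \(a/\gamma\) once \(\gamma\gg\sqrt a\).
\end{remark}

\subsection{Applications to standard problems}
\subsubsection*{Basis pursuit}
Let \(c=\nm{\cdot}_1\) and let \(f\) have \(d+1\) non-zero entries. Then
\[
\kappa=1-\frac{\nm{f}_1^2}{(d+1)\nm{f}^2},
\]
which vanishes when the non-zero entries have equal magnitude. If \(K/n\) is bounded and \(\rho\) is small enough, then \eqref{eq:lip} recovers \(f\) with probability tending to one \cite{CRPW}. Take \(\oc_0=\nm{f}_1/2\). Then \eqref{eq:steps} holds with probability tending to one if \(\gamma<1/32\) and \(a(1+\sqrt{K/n})^2\) stays below a constant less than \(1\). Theorem \ref{thm:rate} thus covers compressed sensing at proportional sparsity.

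\subsubsection*{Orthogonal transforms}
Let \(c=\nm{\cdot}_1\), let \(\phi\) be orthogonal, and let \(f\) have at least three non-zero entries. Then \(A^\dagger A\) is the identity on a space of dimension at least two, so \eqref{eq:K} fails. For every choice of step sizes in \eqref{eq:steps}, some orbits oscillate forever. This applies to the cosine transform in the experiments of \cite{SC} if the positive tolerance used there is set to zero.

\subsubsection*{Low rank matrices}
Corollary \ref{cor:gaussian}(i) does not require a polytope. With Gaussian measurements, \eqref{eq:iteration} almost surely finds a given low rank matrix whenever nuclear norm minimization identifies it.

\section{Theory, discussion, and proofs}\label{sec:proofs}
We first prove that every saddle point is stable, and deduce Theorem \ref{thm:convergence}. We then express \(\Gamma\) through the spectrum of \(A^\dagger A\), and finally compute its law. The letter \(C\) denotes constants that may change from line to line.

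\subsubsection*{Stability of the saddle points}
Alternating steps conserve a quadratic form on unconstrained bilinear problems \cite{BGP}, but a projection can increase this form. The following auxiliary lemma controls the total increase. Its proof uses a multiplier of Zames--Falb type \cite{ZF}, built by the reflection familiar from proofs of Bernstein's inequality, together with the continuation argument of \cite{MR}. We have not optimized the constants.

\begin{lemma}\label{lem:stability}
Let \(J\) be a skew-adjoint map of a Euclidean space with \(\nm J\le1\). Let \(F\) be closed and convex, and let \(\Psi\) be convex with a \(\frac14\)-Lipschitz gradient. Suppose that both are non-negative and vanish at \(0\). If
\[
y_{t+1}+w_{t+1}=y_{t-1}-g_{t-1}+Jy_t,\qquad w_{t+1}\in\partial F(y_{t+1})\qquad(t\ge0),
\]
where \(g_t\coloneqq\nabla\Psi(y_t)\), then, with an absolute constant \(C\),
\[
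\sup_t\nm{y_t}^2+\sum_{t\ge1}\ip{w_t+g_t}{y_t}\le C\big(\nm{y_{-1}}^2+\nm{y_0}^2\big).
\]
\end{lemma}

\begin{proof}
For \(\varepsilon>0\) let \(F_\varepsilon\coloneqq F+\frac\varepsilon2\nm{\cdot}^2\). Given a square summable input \(e\), consider the system
\begin{equation}\label{eq:forced}
y_{t+1}+w_{t+1}=y_{t-1}-g_{t-1}+Jy_t+e_{t+1},\qquad w_{t+1}\in\partial F_\varepsilon(y_{t+1}),
\end{equation}
in which all sequences vanish for \(t\le0\). It has a unique solution. We write \(\nm{\cdot}_p\) for the \(\ell_p\)-norm of a sequence.

\emph{Step 1: the multiplier.} Let \(m\) be the odd \(2\pi\)-periodic function that is symmetric about \(\pi/2\) and equals \(\sqrt3\max\{\sin(\vartheta-\pi/6),0\}\) on \([0,\pi/2]\). Its first sine coefficient is \(1\). On \(]0,\pi[\) we have
\[
m''+m=\sqrt3\,(\delta_{\pi/6}-\delta_{\pi/2}+\delta_{5\pi/6}).
\]
Hence for \(i>1\) the \(i\)-th sine coefficient vanishes unless \(i\) is an odd multiple of \(3\), and then its modulus is \(6\sqrt3/(\pi(i^2-1))\). These moduli add up to \(\frac12\), because \(\sum_{k=1,3,5,\dots}(9k^2-1)^{-1}=\pi/(12\sqrt3)\). Absorbing signs into the index, we obtain numbers \(p_i\ge0\), \(i\in\mathbb Z\), with sum \(\frac12\), such that
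\[
m(\vartheta)=\mathcal L\big(\sin i\vartheta\big),\qquad\text{where}\quad\mathcal L(q_i)\coloneqq q_1-\sum_ip_iq_i .
\]
Wherever \(m\ne0\), it has the sign of \(\sin\vartheta\) and satisfies
\begin{equation}\label{eq:m}
|m(\vartheta)|\le\tfrac32\big(2|\sin\vartheta|-1\big).
\end{equation}
Indeed, on \([\pi/6,\pi/2]\) this inequality reads \(\sin(\vartheta+\pi/6)\ge\sqrt3/2\).

\emph{Step 2: square summable solutions.} Suppose that \(y\) is square summable. Then so are \(g\) and \(w\). For a sequence \(q\) put \([q]_i\coloneqq\sum_t\ip{q_t}{y_{t+i}}\), and let \(D\coloneqq[w]_0+[g]_0\). The Fenchel--Young inequality gives
\begin{equation}\label{eq:FY}
\ip{w_t}{y_s}\le F_\varepsilon^*(w_t)+F_\varepsilon(y_s),\qquad \ip{g_t}{y_s}\le\Psi^*(g_t)+\Psi(y_s).
\end{equation}
All terms on the right are non-negative, and equality holds for \(s=t\). Therefore \([w]_i\le[w]_0\) and \([g]_i\le[g]_0\) for every \(i\). Set
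\[
r_t\coloneqq Jy_t-y_{t+1}+y_{t-1}=w_{t+1}+g_{t-1}-e_{t+1}.
\]
Then
\begin{equation}\label{eq:D}
\tfrac12D\le\mathcal L\big([w]_{i-1}+[g]_{1-i}\big)=\mathcal L\big([r]_i+[g]_{1-i}-[g]_{1+i}\big)+\mathcal L\big([e]_{i-1}\big).
\end{equation}
Let \(\hat y\) and \(\hat g\) be the Fourier series of \(y\) and \(g\). Since \(J\) is skew-adjoint, Parseval's identity gives
\[
[r]_i+[g]_{1-i}-[g]_{1+i}=\frac1{2\pi}\int_{-\pi}^{\pi}\sin(i\vartheta)\Big(\chi(\vartheta)-2\sin\vartheta\,\nm{\hat y}^2\Big)\,d\vartheta ,
\]
where \(\chi\) is real, does not depend on \(i\), and satisfies \(|\chi|\le\nm{\hat y}^2+2\nm{\hat g}\nm{\hat y}\). By \eqref{eq:m}, the first term on the right of \eqref{eq:D} is at most
\[
\frac1{2\pi}\int_{-\pi}^{\pi}|m|\Big(2\nm{\hat g}\nm{\hat y}-\big(2|\sin\vartheta|-1\big)\nm{\hat y}^2\Big)\,d\vartheta\le\tfrac32\nm{g}_2^2\le\tfrac38D .
\]
The last step uses the cocoercivity inequality \(\nm{g_t}^2\le\frac14\ip{g_t}{y_t}\). We conclude that
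\begin{equation}\label{eq:gain}
\varepsilon\nm{y}_2^2\le D\le12\sup_i\big|[e]_i\big| ,
\end{equation}
and in particular \(\nm{y}_2\le12\nm{e}_2/\varepsilon\).

\emph{Step 3: continuation.} Call \(\varepsilon\) good if every square summable input gives a square summable solution. The value \(\varepsilon=2\) is good, since then \(3\nm{y_{t+1}}\le\nm{y_{t-1}}+\nm{y_t}+\nm{e_{t+1}}\). Let \(\varepsilon\) be good, and let \(y\) solve \eqref{eq:forced} with the parameter \(23\varepsilon/24\). Then \(y\) solves \eqref{eq:forced} with the parameter \(\varepsilon\) and the input \(e+\varepsilon y/24\). Truncating this input after a time \(t_1\) does not change the solution up to that time. By Step 2, the truncation \(y'\) of \(y\) at \(t_1\) satisfies \(\nm{y'}_2\le12\nm{e}_2/\varepsilon+\frac12\nm{y'}_2\). Hence \(23\varepsilon/24\) is good, and there are good values arbitrarily close to \(0\).

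\emph{Step 4: conclusion.} Let \(\varepsilon\) be good. The quantity \(E_t\coloneqq\nm{y_t}^2+\nm{y_{t-1}}^2-\ip{Jy_{t-1}}{y_t}\) is at least \(\frac12\nm{y_t}^2\) and tends to \(0\). Moreover, \(E_t-E_{t+1}=\ip{r_t}{y_{t+1}+y_{t-1}}\). Summing from \(t\) to infinity and using \eqref{eq:FY} and \eqref{eq:gain}, we get
\[
\tfrac12\nm{y}_\infty^2\le2D+2\nm{e}_1\nm{y}_\infty\le26\nm{e}_1\nm{y}_\infty .
\]
Thus \(\nm{y}_\infty^2+D\le C\nm{e}_1^2\). Now take the input whose only non-zero terms are \(e_1=y_{-1}-g_{-1}+Jy_0\) and \(e_2=y_0-g_0\), formed from the initial data in the statement. As \(\varepsilon\to0\), the solution of \eqref{eq:forced} converges at each \(t\ge1\) to the sequence in the statement. The lemma follows.
\end{proof}

Along an orbit of \eqref{eq:iteration}, put
\[
s_k\coloneqq\ip{\lambda_k}{x},\qquad \nu_k\coloneqq\phi^\dagger\lambda_k-(h_k-h_{k-1})/\beta\ \in N(h_k)\qquad(k\ge1).
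\]
For \(z^*=(h^*,\lambda^*)\in Z\) define
\begin{equation}\label{eq:Delta}
\Delta_k(z^*)\coloneqq\ip{\nu_k-\phi^\dagger\lambda^*}{h_k-h^*}=\ip{\nu_k}{h_k-h^*}+\big(\oc-\ip{\lambda^*}{\phi h_k}\big).
\end{equation}
Both terms on the right are non-negative and affine in \(z^*\). We use the norm \(\nm{(h,\lambda)}^2\coloneqq\nm h^2/\beta+\nm\lambda^2/\alpha\).

\begin{proposition}\label{prop:stability}
The fixed points of \eqref{eq:iteration} are the saddle points. Under \eqref{eq:steps}, every orbit and every \(z^*\in Z\) satisfy
\begin{equation}\label{eq:stable}
\sup_k\nm{z_k-z^*}^2+\sum_{k\ge1}\Big(\Delta_k(z^*)+(s_k-\oc^2)\big(\oc^{-1}-\theta(s_k)\big)\Big)\le C\nm{z_0-z^*}^2 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:saddle}, saddle points are fixed. Conversely, let \((h,\lambda)\) be fixed and let \(s=\ip\lambda x\). Then \(\phi h=\theta(s)x\) and \(\phi^\dagger\lambda\in N(h)\). The first relation gives \(\theta(s)\le1/\oc\), so \(s\ge\oc^2\). The second, tested against a point of \(\mathcal H\), gives \(s/\oc\le\sqrt s\). Hence \(s=\oc^2\) and \((h,\lambda)\in Z\).

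For \eqref{eq:stable}, use the variables \(u=(h-h^*)/\sqrt\beta\) and \(\mu=(\lambda-\lambda^*)/\sqrt\alpha\). Put
\[
y_{2k-1}=(0,\mu_k),\qquad y_{2k}=(u_k,0),\qquad J(u,\mu)=\sqrt{\alpha\beta}\,(\phi^\dagger\mu,-\phi u).
\]
Let \(F(u,\mu)=\oc-\ip{\lambda^*}{\phi h}\) if \(h\in V_c\), and \(F=+\infty\) otherwise. Let
\[
\Psi(u,\mu)=\int_{\oc^2}^{\ip\lambda x}\big(\oc^{-1}-\theta(s)\big)\,ds .
\]
This function is convex, and its gradient has Lipschitz constant \(\alpha\nm x^2/(2\oc_0^3)\le\frac14\). The iteration \eqref{eq:iteration} is now the recursion of Lemma \ref{lem:stability}, whose conclusion gives \eqref{eq:stable}.
\end{proof}

\subsubsection*{Resonances and convergence}
As in continuous time \cite{HL}, the point is that any motion which persists must be linear.

\begin{proof}[Proof of Theorem \ref{thm:convergence}]
\emph{A resonance prevents convergence.} Let \((h,\lambda)\), \(v\), \(\ell\) be a resonance. Since \(h\pm v\in V_c\), the cone \(N(h)\) is orthogonal to \(v\) and is contained in \(N(h+pv)\) for \(|p|\le1\). In particular \(\ell=\nm{\phi v}^2/\nm v^2\), so \(0<\alpha\beta\ell\le1\). The planar recursion
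\[
q_{k+1}=q_k-\alpha p_k,\qquad p_{k+1}=p_k+\beta\ell q_{k+1}
\]
has determinant \(1\) and trace \(2-\alpha\beta\ell\), so it is conjugate to a non-trivial rotation. Choose a non-zero orbit with \(|p_k|,|q_k|\le1\), and put \(h_k=h+p_kv\) and \(\lambda_k=\lambda+q_k\phi v\). Then \(s_k=\oc^2\), and
\[
h_k+\beta\phi^\dagger\lambda_{k+1}-h_{k+1}=\beta\big(\phi^\dagger\lambda+q_{k+1}(\phi^\dagger\phi v-\ell v)\big)\in N(h_{k+1}).
\]
This is an orbit of \eqref{eq:iteration} along which \(h_k\) does not converge.

\emph{Without resonances every orbit converges.} By \eqref{eq:stable}, every orbit is bounded, and it converges as soon as one of its limit points is a saddle point. The set of its limit points is compact and invariant, so it carries an invariant probability measure by the Krylov--Bogolyubov theorem. Start \eqref{eq:iteration} at a random point with this law. It suffices to show that the resulting stationary orbit is almost surely constant.

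The summands in \eqref{eq:stable} are now non-negative and identically distributed, and their sum is bounded. Hence \(s_k=\oc^2\) and, for each fixed \(z^*\in Z\), \(\Delta_k(z^*)=0\) almost surely. Let \((\bar h,\bar\lambda)\coloneqq\EE z_k\). Taking expectations in the ascent step gives \(\phi\bar h=x/\oc\), so \(\bar h\in\mathcal H\). Choosing \(h^*=\bar h\) in \eqref{eq:Delta} gives \(\ip{\nu_k}{h_k-\bar h}=0\), which means that \(\nu_k\in N(\bar h)\). Since \(\EE\nu_k=\phi^\dagger\bar\lambda\), it follows that \((\bar h,\bar\lambda)\in Z\).

Let \(T_0\) and \(N_0\) be the linear spans of the supports of \(u_k\coloneqq h_k-\bar h\) and of \(\nu_k-\phi^\dagger\bar\lambda\). The mean of a random vector lies in the relative interior of the convex hull of its support. Therefore \(\bar h\pm v\in V_c\) for all small \(v\in T_0\), and \(\phi^\dagger\bar\lambda\pm w\in N(\bar h)\) for all small \(w\in N_0\). In particular \(T_0\perp N_0\). Almost surely,
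\[
\lambda_{k+1}-\lambda_k=-\alpha\phi u_k,\qquad
u_{k+1}-2u_k+u_{k-1}=-\alpha\beta\,\phi^\dagger\phi u_k-\beta(\nu_{k+1}-\nu_k).
\]
As \(s_k\) is constant, the first relation gives \(\phi(T_0)\perp x\). The second shows that \(\phi^\dagger\phi\) maps \(T_0\) into \(T_0\oplus N_0\). If \(\phi(T_0)\ne\{0\}\), the compression of \(\phi^\dagger\phi\) to \(T_0\) has an eigenvalue \(\ell>0\), and a sufficiently short eigenvector gives a resonance at \((\bar h,\bar\lambda)\). Hence \(\phi(T_0)=\{0\}\), and \(\lambda_k\) does not depend on \(k\). Then \(u_{k+1}-u_k=\beta P_{T_0}\phi^\dagger(\lambda_{k+1}-\bar\lambda)\) does not depend on \(k\) either, and it vanishes because \(u_k\) is bounded. This proves (i).

\emph{The eigenvector test.} Consider a resonance, and choose \(h^\circ\) in the relative interior of \(\mathcal H\). Then \(h^\circ\) lies in the relative interior of \(\mathcal F\), so \(N(h^\circ)\subset T^\perp\). Since \(\mathcal F\) is a face, \(v\in T\). Put \(w=\phi^\dagger\phi v-\ell v\). The two numbers \(\ip{\phi^\dagger\lambda\pm w}{h^\circ-h}\) are non-positive and add up to \(0\). Hence \(\phi^\dagger\lambda\pm w\in N(h^\circ)\) and \(w\perp T\). So \(A^\dagger Av=\ell v\), and \eqref{eq:K} fails. This proves (ii).

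From now on let \(V_c\) be a polytope and let \(z^\circ=(h^\circ,\lambda^\circ)\) be strict. If an eigenvector \(v\) with eigenvalue \(\ell\) violates \eqref{eq:K}, then \(\phi^\dagger\phi v-\ell v\in T^\perp\), and a small multiple of \(v\) gives a resonance at \(z^\circ\).

\emph{Geometric convergence.} Assume \eqref{eq:K} and fix an orbit. The constants below may depend on the problem and on a bound for this orbit, but not on the time at which we start it. Since the orbit converges, we may assume \(0<\sigma\coloneqq\dist(z_0,Z)\le1\). Let \(z^*\in Z\) be nearest to \(z_0\). Apply \eqref{eq:stable} at the saddle point \((1-\sigma)z^*+\sigma z^\circ\), which is within \(C\sigma\) of \(z_0\). Since \(\Delta_k\) is affine and non-negative on \(Z\), this gives \(\sum_k\Delta_k(z^\circ)\le C\sigma\). It also gives \(\sum_k(s_k-\oc^2)^2\le C\sigma^2\). Therefore
\[
\sum_{k\ge1}\varepsilon_k^2\le C\sigma^2,\qquad\text{where}\quad\varepsilon_k\coloneqq\Delta_k(z^\circ)+|s_k-\oc^2| .
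\]
At \(z^\circ\), the first term on the right of \eqref{eq:Delta} is \(\max_{h\in V_c}\ip{\nu_k}{h-h^\circ}\), which is at least \(\nm{P_T\nu_k}/C\). The second is at least \(\dist(h_k,\mathcal F)/C\). So \(u_k\coloneqq P_T(h_k-h^\circ)\) and \(\mu_k\coloneqq\lambda_k-\lambda^\circ\) satisfy \(\ip{\mu_k}{x}=O(\varepsilon_k)\) and
\begin{equation}\label{eq:linear}
\mu_{k+1}=\mu_k-\alpha Au_k+O(\varepsilon_k),\qquad u_{k+1}=u_k+\beta A^\dagger\mu_{k+1}+O(\varepsilon_{k+1}).
\end{equation}

For \(k>n+1\) let \(\bar\varepsilon_k\coloneqq\sum_{|j-k|\le n+1}\varepsilon_j\). By \eqref{eq:linear}, the second difference of \(\mu\) at \(k\) is \(-\alpha\beta AA^\dagger\mu_k+O(\varepsilon_{k-1}+\varepsilon_k)\). Induction on \(i\) gives
\[
\ip{\mu_k}{(AA^\dagger)^ix}=O\Big(\sum_{|j-k|\le i}\varepsilon_j\Big)\qquad(0\le i\le n).
\]
By \eqref{eq:K}, the non-zero eigenvalues of \(AA^\dagger\) are simple and \(x\) has a non-zero component along each of their eigenvectors. The span of the vectors \((AA^\dagger)^ix\) therefore contains \(\image(A)\), and the projections of \(\mu_k\) and \(\mu_{k+1}\) onto \(\image(A)\) are \(O(\bar\varepsilon_k)\). By \eqref{eq:linear}, so are \(\phi h_k-x/\oc\) and \(h_k-h_{k-1}\). Consequently \(\phi^\dagger\lambda_k=\nu_k+O(\bar\varepsilon_k)\), and
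\[
\max_{h\in V_c}\ip{\lambda_k}{\phi h}=s_k/\oc+\max_{h\in V_c}\ip{\phi^\dagger\lambda_k}{h-h^\circ}\le\oc+C\bar\varepsilon_k .
\]
Thus \(z_k\) violates the linear constraints \eqref{eq:saddle} by \(O(\bar\varepsilon_k)\). Hoffman's theorem \cite{Hoffman} bounds the distance to a non-empty polyhedron by a constant times the violation of its constraints, so \(\dist(z_k,Z)\le C\bar\varepsilon_k\). Using \eqref{eq:stable} for \(k\le n+1\), we arrive at
\[
\sum_{k\ge0}\dist(z_k,Z)^2\le C\dist(z_0,Z)^2 .
\]
The same inequality holds from every sufficiently late starting time, so the tails of this series decay geometrically. Finally, \(\nm{z_k-z_\infty}\le C\dist(z_k,Z)\) by \eqref{eq:stable}. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gaussian}]
Fix any subspace \(T\), and let \(A\) be the restriction of \(\phi\) to it. The non-zero eigenvalues of \(A^\dagger A\) are almost surely simple. If \(v\) is a unit eigenvector with eigenvalue \(\ell>0\), then
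\[
\ip{Av}{x}=\ell\ip{v}{P_Tf}+\ip{Av}{\phi(f-P_Tf)} .
\]
If \(f\notin T\), the last term is a non-degenerate Gaussian variable conditionally on \(A\). If \(f\in T\), then \(\ip vf\neq0\) almost surely by rotation invariance. So \eqref{eq:K} holds almost surely for each fixed \(T\). In case (i) the relevant subspace is determined by \(f\), and in case (ii) it is one of finitely many. Theorem \ref{thm:convergence} now applies.
\end{proof}

\subsubsection*{The slow modes}
Assume the setting in which \(\Gamma\) was defined. Since the solution is unique, \(A\) is injective. Let \(\ell_1,\dots,\ell_d\) be the eigenvalues of \(A^\dagger A\), and let \(\ell_0\coloneqq0\). Let \(b\coloneqq x/\nm f\), let \(b_1,\dots,b_d\) be its coordinates along the corresponding unit eigenvectors of \(AA^\dagger\), and let \(b_0\) be its distance from \(\image(A)\). By \eqref{eq:K}, the \(\ell_j\) are distinct and \(b_1,\dots,b_d\neq0\). Also \(b_0\ne0\), because \(\lambda^\circ\) is orthogonal to \(\image(A)\) but not to \(x\).

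Let \(\zeta_j\) be the point of the upper unit half circle with \(2\re\zeta_j=2-a\ell_j\), and set
\[
\mathfrak m\coloneqq\sum_{j=0}^d\frac{b_j^2}2\big(\delta_{\zeta_j}+\delta_{\bar\zeta_j}\big).
\]
By \eqref{eq:steps}, we have \(\re\zeta_j\ge\frac12\) and \(\gamma\nm b^2\le\frac14\).

\begin{lemma}\label{lem:spectrum}
The number \(e^{-\Gamma}\) is the largest modulus of a solution \(\zeta\ne-1\) of
\begin{equation}\label{eq:root}
1+\zeta=\gamma\int\frac{\omega+\zeta}{\omega-\zeta}\,d\mathfrak m(\omega).
\end{equation}
Every such solution satisfies \(\re\zeta>0\) and
\begin{equation}\label{eq:real}
1+\re\zeta=\gamma\big(1-|\zeta|^2\big)\int\frac{d\mathfrak m(\omega)}{|\omega-\zeta|^2}.
\end{equation}
\end{lemma}

\begin{proof}
Near \(h^\circ+\beta\phi^\dagger\lambda^\circ\), the map \(\pi_c\) is the orthogonal projection onto \(h^\circ+T\). By \eqref{eq:stable}, orbits that start close to \(z^\circ\) stay close to it. After one step we therefore have \(h_k\in h^\circ+T\). From then on, the component of \(\lambda_k\) orthogonal to \(W\coloneqq\image(A)+\R x\) is constant and does not affect the other components. What remains is a smooth iteration on \(T\times W\), whose Jacobian at its fixed point is
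\[
M(u,\mu)=(u+\beta A^\dagger\mu',\ \mu'),\qquad \mu'\coloneqq\mu-\alpha Au-\gamma\ip b\mu b .
\]
A Schur complement and the formula for the determinant of a rank one update give
\[
\det(\zeta-M)=(\zeta-1)\prod_{j=1}^d\big((\zeta-1)^2+a\ell_j\zeta\big)\cdot\bigg[1+\gamma\sum_{j=0}^d\frac{(\zeta-1)\,b_j^2}{(\zeta-1)^2+a\ell_j\zeta}\bigg].
\]
Here \((\zeta-1)^2+a\ell_j\zeta=(\zeta-\zeta_j)(\zeta-\bar\zeta_j)\). The factor before the bracket has \(2d+1\) simple zeros, and each is a pole of the bracket. The eigenvalues of \(M\) are therefore the zeros of the bracket.

For \(j\ge1\), the residues of \((\zeta-1)/((\zeta-\zeta_j)(\zeta-\bar\zeta_j))\) have modulus \(1/|1+\zeta_j|\le1/\sqrt3\). If \(\re\zeta\le0\), this fraction has modulus at most \(4/\sqrt3\), as does the one for \(j=0\), so the bracket does not vanish. Multiplying the bracket by \(1+\zeta\) gives \eqref{eq:root}, and taking real parts gives \eqref{eq:real}. In particular the spectral radius of \(M\) is less than one. In that case the worst root convergence factor of a differentiable iteration near its fixed point equals the spectral radius \cite[10.1.4]{OR}.
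\end{proof}

From now on we work in the setting of Theorem \ref{thm:rate}. Constants may depend on \(t\) and on the limits of the parameters \eqref{eq:parameters}, but not on \(n\). For \(1\le j\le d\) define
\[
G_j\coloneqq\sum_{\substack{0\le i\le d\\ i\ne j}}\frac{b_i^2}{\ell_i-\ell_j},\qquad
Q_j\coloneqq\Big|1+\frac\gamma a(1-\bar\zeta_j)G_j\Big|,\qquad
\Gamma_j\coloneqq\frac{\gamma\,b_j^2}{2Q_j^2}.
\]
Since \(2\re(1-\bar\zeta_j)=|1-\zeta_j|^2=a\ell_j\), we have
\begin{equation}\label{eq:Q}
Q_j^2=1+\gamma\ell_jG_j+\gamma^2\ell_jG_j^2/a .
\end{equation}
Let \(I\coloneqq[\ell_-/2,\,2\ell_+]\). We shall work on the event that \(\Gamma\) is defined and that, for all distinct \(i,j\ge1\),
\begin{equation}\label{eq:good}
\ell_j\in I,\qquad|\ell_i-\ell_j|\ge d^{-8/5},\qquad b_j^2\le\frac{\log^2d}{d},\qquad C^{-1}\le b_0^2\le\nm b^2\le2 .
\end{equation}

\begin{lemma}\label{lem:slow}
Fix \(t>0\). Uniformly on the event \eqref{eq:good}, we have \(\max_jQ_j\le d^{3/5+o(1)}\) and
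\[
\min\{d^3\Gamma,\ t\}=\min\big\{d^3\min_j\Gamma_j,\ t\big\}+o(1).
\]
\end{lemma}

\begin{proof}
Let \(\mathfrak m_j\) be \(\mathfrak m\) with its atom at \(\zeta_j\) removed. By \eqref{eq:good}, \(|G_j|\le d^{3/5+o(1)}\), which gives the bound on \(Q_j\). In the same way,
\begin{equation}\label{eq:sums}
\int\frac{d\mathfrak m_j(\omega)}{|\omega-\zeta_j|}\le d^{3/5+o(1)},\qquad\int\frac{d\mathfrak m_j(\omega)}{|\omega-\zeta_j|^2}\le d^{11/5+o(1)} .
\end{equation}
Write \eqref{eq:root} as
\begin{equation}\label{eq:rootj}
\frac{\gamma b_j^2}2\cdot\frac{\zeta_j+\zeta}{\zeta_j-\zeta}=R_j(\zeta)\coloneqq1+\zeta-\gamma\int\frac{\omega+\zeta}{\omega-\zeta}\,d\mathfrak m_j(\omega).
\end{equation}
We have \(\re R_j(\zeta_j)=1+\re\zeta_j\ge1\). The atom at \(\bar\zeta_j\) contributes \(O(b_j^2)\) to \(R_j(\zeta_j)\). Since \((\zeta_j-1)^2=-a\ell_j\zeta_j\), the remaining terms add up to \((1+\zeta_j)\big(1+\frac\gamma a(1-\bar\zeta_j)G_j\big)\). On the disc \(\mathcal D_j\coloneqq\{|\zeta-\zeta_j|\le d^{-7/3}\}\), \eqref{eq:sums} gives \(|R_j'|\le d^{11/5+o(1)}\). Therefore
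\[
|R_j(\zeta)|=(1+o(1))\,|1+\zeta_j|\,Q_j\qquad\text{on }\mathcal D_j .
\]
As \(|1+\zeta_j|^2=2(1+\re\zeta_j)\), every solution \(\zeta\in\mathcal D_j\) of \eqref{eq:rootj} satisfies
\begin{equation}\label{eq:width}
\frac{2(1+\re\zeta)\,|\zeta-\zeta_j|^2}{\gamma b_j^2}=(2+o(1))\,\Gamma_j .
\end{equation}

Suppose first that \(\Gamma_j\le td^{-3}\). Then \(b_j^2/Q_j\le d^{-12/5+o(1)}\). Hence the continuous map \(\zeta\mapsto\zeta_j-\gamma b_j^2(\zeta_j+\zeta)/(2R_j(\zeta))\) sends \(\mathcal D_j\) into itself, and it has a fixed point. This point solves \eqref{eq:rootj}. Keeping only the atom \(\zeta_j\) in \eqref{eq:real} and using \eqref{eq:width}, we get \(1-|\zeta|^2\le(2+o(1))\Gamma_j\). Thus \(\Gamma\le(1+o(1))\Gamma_j\).

Suppose next that \(\Gamma\le td^{-3}\), and let \(\zeta\) be a solution of \eqref{eq:root} with modulus \(e^{-\Gamma}\). The integral in \eqref{eq:real} is then at least \(d^3/C\), so \(\zeta\) is within \(Cd^{-3/2}\) of an atom of \(\mathfrak m\). The nearest atom cannot be \(1\): its mass and its distance from the other atoms are bounded below, so the right side of \eqref{eq:root} would be unbounded. After conjugation, the nearest atom is therefore some \(\zeta_j\) with \(j\ge1\). Every other atom \(\omega\) satisfies \(|\omega-\zeta|\ge\frac12|\omega-\zeta_j|\). By \eqref{eq:sums}, the identity \eqref{eq:real} becomes
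\begin{equation}\label{eq:dominant}
1+\re\zeta=\frac{\gamma b_j^2\,(1-|\zeta|^2)}{2\,|\zeta-\zeta_j|^2}+o(1).
\end{equation}
Hence \(|\zeta-\zeta_j|^2\le Cb_j^2d^{-3}\). On the other hand, \eqref{eq:rootj} and \eqref{eq:sums} give \(b_j^2\le|\zeta-\zeta_j|\,d^{3/5+o(1)}\). Together these yield \(|\zeta-\zeta_j|\le d^{-12/5+o(1)}\), so \(\zeta\in\mathcal D_j\). Now \eqref{eq:width} and \eqref{eq:dominant} give \(\Gamma=(1+o(1))\Gamma_j\). The two cases together prove the lemma.
\end{proof}

\subsubsection*{Level curvatures of a Wishart matrix}
List \(\ell_1,\dots,\ell_d\) in uniformly random order. We use the following standard facts \cite{DS,Forrester}. Their joint density is proportional to
\begin{equation}\label{eq:wishart}
\prod_{i<j}|\ell_i-\ell_j|\ \prod_j\ell_j^{(n-d-1)/2}e^{-n\ell_j/2}.
\end{equation}
We have \(\EE\ell_1=1\) and \(\EE\ell_1^{-1}=n/(n-d-1)\), and the law of \(\ell_1\) tends to the Marchenko--Pastur law. The event \(\mathcal E_0\) that all the \(\ell_j\) lie in \(I\) has probability at least \(1-Ce^{-n/C}\).

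Conditionally on the eigenvalues, let \((\xi_j,\eta_j)\), \(1\le j\le d\), be independent Gaussian pairs with standard marginals. Their correlations may depend on the eigenvalues. With indices running from \(1\) to \(d\), put
\[
S_j\coloneqq\frac1d\sum_{i\ne j}\frac{\xi_i^2}{\ell_i-\ell_j},\qquad L_j\coloneqq\frac1d\sum_{i\ne j}\frac1{|\ell_i-\ell_j|},\qquad\Omega\coloneqq\frac1d\sum_{i\ne1}\xi_i^2 .
\]
Sums like \(S_j\) are called level curvatures, because they occur as second derivatives of eigenvalues under a random perturbation. We write \(\langle S\rangle\coloneqq\sqrt{1+S^2}\), and subscripts on test functions denote partial derivatives.

\begin{lemma}\label{lem:stein}
Let \(\Phi(\ell,S)\) be smooth, with \(|\Phi|+|\Phi_\ell|\le C\langle S\rangle^{3/4}\) and \(|\Phi_S|+\langle S\rangle|\Phi_{SS}|\le C\langle S\rangle^{-1/4}\). Let
\[
P_n\coloneqq\frac dn\,\ell S^2+\Big(\ell-1+\frac{d-1}n\Big)S+\Omega .
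\]
Then, with all functions evaluated at \((\ell,S)=(\ell_1,S_1)\),
\begin{equation}\label{eq:stein}
\EE\Big[P_n\Phi_S-\tfrac12(\partial_SP_n)\,\Phi\Big]=-\frac1n\EE\big[\ell\,\Phi_\ell+2S^2\Phi_{SS}\big].
\end{equation}
\end{lemma}

\begin{proof}
Let \(H\coloneqq\sum_{i\ne1}(\ell_i-\ell)^{-1}\) and \(U\coloneqq\frac1d\sum_{i\ne1}\xi_i^2(\ell_i-\ell)^{-2}\). By \eqref{eq:wishart}, the product of \(|\ell_i-\ell|^{-7/4}\) with any polynomial is integrable. Also, the average of \(\xi_i^2\langle S\rangle^{-1/4}\) over \(\xi_i\) is at most \(C(d\,|\ell_i-\ell|)^{1/4}\). These two facts make every term below integrable. We integrate by parts in three ways.

First, the product of \(\ell\Phi\) and \eqref{eq:wishart} is continuous in \(\ell=\ell_1\), and it vanishes at \(0\) and wherever \(\ell=\ell_i\). Integrating its derivative gives
\begin{equation}\label{eq:ibp1}
\EE\Big[\Big(\ell H+\tfrac12(n\ell-n+d-1)\Big)\Phi\Big]=\EE\big[\ell\,\Phi_\ell+\ell U\Phi_S\big].
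\end{equation}

Second, Gaussian integration by parts in the \(\xi_i\) gives, for \(\Xi=\Phi\) and for \(\Xi=S\Phi_S\),
\begin{equation}\label{eq:ibp2}
\EE\big[d\,\ell S\,\Xi\big]=\EE\big[\ell H\,\Xi+2\ell U\,\Xi_S\big].
\end{equation}

Third, condition on \(\ell\). By \eqref{eq:wishart}, the other eigenvalues are distributed as those of \(B^\top B\), where \(B\) is an \((n-1)\times(d-1)\) matrix with independent \(\mathcal N(0,1/n)\) entries whose law is reweighted by \(\mathsf D\coloneqq|\det(B^\top B-\ell)|\). Let \(\mathsf R\coloneqq(B^\top B-\ell)^{-1}\), and let \(q\sim\mathcal N(0,\mathrm{Id}/d)\) be independent of \(B\). We may take
\[
S=\ip q{\mathsf Rq},\qquad U=\nm{\mathsf Rq}^2,\qquad H=\operatorname{tr}\mathsf R,\qquad\Omega=\nm q^2 .
\]
Let \(B_i\) be the \(i\)-th row of \(B\), let \(Y_i\coloneqq\ip{B_i}{\mathsf Rq}\), and let \(\partial_i\) denote the derivative as \(B_i\) moves in the direction \(q\). Then
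\[
\partial_iY_i=S-Y_i^2-\ip{B_i}{\mathsf RB_i}S,\qquad\partial_i\log\mathsf D=2Y_i,\qquad\partial_iS=-2SY_i ,
\]
and
\[
\sum_i\ip{B_i}qY_i=\Omega+\ell S,\qquad\sum_iY_i^2=S+\ell U,\qquad\sum_i\ip{B_i}{\mathsf RB_i}=d-1+\ell H .
\]
Along such a line of motion, \(Y_i\mathsf D\) is locally bounded, and \(|S|\mathsf D\) is constant and almost surely non-zero. Hence \(Y_i\mathsf D\,\Phi_S\) extends continuously by \(0\) to the zeros of \(\mathsf D\), and Gaussian integration by parts applies to it. Summing over \(i\) yields
\begin{equation}\label{eq:ibp3}
n\EE\big[(\Omega+\ell S)\Phi_S\big]=\EE\Big[\big((n-d+1)S+\ell U-\ell HS\big)\Phi_S-2S(S+\ell U)\Phi_{SS}\Big].
\end{equation}

Adding \eqref{eq:ibp2} with \(\Xi=\Phi\) to \eqref{eq:ibp1}, and \eqref{eq:ibp2} with \(\Xi=S\Phi_S\) to \eqref{eq:ibp3}, we obtain
\[
\EE\Big[\tfrac n2(\partial_SP_n)\Phi-\ell\,\Phi_\ell\Big]=3\EE\big[\ell U\Phi_S\big]=\EE\big[nP_n\Phi_S+2S^2\Phi_{SS}\big].
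\]
This is \eqref{eq:stein}.
\end{proof}

\begin{proposition}\label{prop:curvature}
The following hold as \(n\to\infty\).
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item \(\EE[\one_{\mathcal E_0}|S_1|^{7/4}]\le C\) and \(\EE[\one_{\mathcal E_0}L_1]\le C\log d\). With probability tending to one, all gaps between eigenvalues are at least \(d^{-8/5}\).
\item If \(\Phi\) is continuous on \(I\times\R^2\) and \(|\Phi(\ell,S,\eta)|\le C\langle S\rangle\), then
\[
\frac1d\sum_{j=1}^d\Phi(\ell_j,S_j,\eta_j)\longrightarrow\EE\Phi(\ell,S,\eta)\quad\text{in probability,}
\]
where \((\ell,S)\) is as in \eqref{eq:SG} and \(\eta\) is an independent standard Gaussian variable.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Moments and gaps.} Take \(\Phi=S\langle S\rangle^{-1/4}\) in \eqref{eq:stein}. Since \(S^2\Phi_S-S\Phi=-\frac14S^4\langle S\rangle^{-9/4}\), we get
\[
\EE\big[\ell_1\langle S_1\rangle^{7/4}\big]\le C+C\EE\big[(1+\ell_1)\langle S_1\rangle^{3/4}\big].
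\]
By Young's inequality, the last term is at most half of the left side plus \(C\EE[\ell_1+\ell_1^{-1}]\). The left side is finite, so it is bounded uniformly in \(n\). This gives the first bound in (i).

Let \(\delta_j\) be the distance from \(\ell_j\) to the nearest other eigenvalue \(\ell_i\). The average of \(|S_j|^{7/4}\) over \(\xi_i\) alone is at least \((d\,\delta_j)^{-7/4}/C\). Therefore \(\EE[\one_{\mathcal E_0}(d\,\delta_j)^{-7/4}]\le C\), and
\[
\PP\big(\mathcal E_0,\ \min_j\delta_j<d^{-8/5}\big)\le Cd\cdot d^{-21/20}\longrightarrow0 .
\]
If two eigenvalues are \(k\) places apart in increasing order, the reciprocal of their distance is at most \(k^{-2}\) times the sum of the reciprocals of the \(k\) gaps between them. Summing over all pairs gives \(\sum_jL_j\le C\log d\,\sum_j(d\,\delta_j)^{-1}\). This completes the proof of (i).

\emph{The mean.} By (i), the laws of \((\ell_1,S_1)\) are tight. Consider any limit, and let \(\varpi_\ell\) be its conditional law of \(S\) given \(\ell\). Put \(P\coloneqq\rho\ell S^2+(\ell-1+\rho)S+1\). For \(\ell_-<\ell<\ell_+\) this quadratic in \(S\) is positive, and after the substitution \eqref{eq:SG} it is a multiple of \(1+\tau^2\). Pass to the limit in \eqref{eq:stein} for compactly supported \(\Phi\), using \(\Omega\to1\) in \(L^1\). For almost every \(\ell\) we obtain
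\[
\partial_S(P\varpi_\ell)+\tfrac12(\partial_SP)\,\varpi_\ell=0
\]
in the sense of distributions, that is, \(\partial_S(P^{3/2}\varpi_\ell)=0\). So \(\varpi_\ell\) is proportional to \(P^{-3/2}\), and \((\ell_1,S_1)\) converges in law to the pair in \eqref{eq:SG}. Moreover, \(\eta_1\) is independent of \((\ell_1,S_1)\).

\emph{Concentration.} By the moment bound in (i), it suffices to prove (ii) for smooth compactly supported \(\Phi\). Let \(Y\) be the average in (ii). We have shown that \(\EE Y\) has the required limit. Conditionally on the eigenvalues, \(|\partial Y/\partial\eta_i|\le C/d\) and \(|\partial Y/\partial\xi_i|\le C|\xi_i|L_i/d\). By the Gaussian Poincar\'e inequality, the conditional variance of \(Y\) is at most \(Cd^{-2}\sum_i(1+L_i^2)\). When all gaps are at least \(d^{-8/5}\) we have \(L_i\le Cd^{3/5}\log d\). By (i), the conditional variance therefore tends to \(0\) in probability.

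It remains to treat the conditional mean of \(Y\). In it, replace each \(1/(\ell_i-\ell_j)\) by \(\mathsf k(\ell_i-\ell_j)\), where \(\mathsf k(r)\coloneqq r/\max\{r^2,d^{-16/5}\}\). The result \(\tilde Y\) is a bounded, symmetric, Lipschitz function of the eigenvalues, and it equals the conditional mean with probability tending to one. On the convex set \(0<\ell_1<\dots<\ell_d\), the density \eqref{eq:wishart} is \(e^{-\mathcal V}\) with
\[
\ip{\nabla^2\mathcal V\,w}{w}=\sum_{i<j}\frac{(w_i-w_j)^2}{(\ell_i-\ell_j)^2}+\frac{n-d-1}2\sum_j\frac{w_j^2}{\ell_j^2}.
\]
The Brascamp--Lieb inequality \cite{BL} states that, for such a density,
\[
\Var\tilde Y\le\EE\ip{(\nabla^2\mathcal V)^{-1}\nabla\tilde Y}{\nabla\tilde Y}.
\]
Since \(|r\,\mathsf k'(r)|=|\mathsf k(r)|\) and \(\Phi\) has compact support,
\[
|\ip{\nabla\tilde Y}{w}|\le\frac C{d^2}\sum_{i<j}|\mathsf k(\ell_i-\ell_j)|\,\frac{|w_i-w_j|}{|\ell_i-\ell_j|}+\frac Cd\sum_j\frac{|w_j|}{\ell_j}.
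\]
The Cauchy--Schwarz inequality now gives
\[
\Var\tilde Y\le Cd^{-4}\,\EE\sum_{i<j}\mathsf k(\ell_i-\ell_j)^2+Cd^{-2}.
\]
Use \(\mathsf k(r)^2\le d^{8/5}/|r|\) on \(\mathcal E_0\), and \(\mathsf k(r)^2\le d^{16/5}\) on its complement. By (i), \(\Var\tilde Y\le Cd^{-2/5}\log d\), which proves (ii).
\end{proof}

\subsubsection*{The limit law}
By Lemma \ref{lem:slow}, the rate is determined by the smallest of the ratios \(|b_j|/Q_j\). These ratios are dependent, and we decouple them by resampling.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The vector \(\phi(f-P_Tf)\) is independent of \(A\), and the eigenvectors of \(A^\dagger A\) form a uniformly random basis that is independent of the eigenvalues. Hence we may write
\begin{equation}\label{eq:X}
X_j\coloneqq\sqrt d\,b_j=\varsigma\sqrt{\kappa\ell_j}\,\eta_j+\sqrt{(1-\kappa)\rho}\ \tilde\eta_j\quad(1\le j\le d),\qquad\varsigma\coloneqq\frac{\sqrt d}{\nm\eta},
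\end{equation}
where \(\eta\) and \(\tilde\eta\) are standard Gaussian vectors. Also, \(b_0^2\) is \((1-\kappa)/n\) times a chi-squared variable with \(n-d\) degrees of freedom. The eigenvalues, \(\eta\), \(\tilde\eta\) and \(b_0\) are independent. In probability, \(\varsigma=1+O(d^{-1/2})\) and \(b_0^2\to(1-\kappa)(1-\rho)\). Together with Proposition \ref{prop:curvature}(i) and the proof of Corollary \ref{cor:gaussian}, this shows that the event \eqref{eq:good} has probability tending to one.

Let \(r\coloneqq\sqrt{2t/\gamma}\). The inequality \(\Gamma_j\le td^{-3}\) is equivalent to \(|X_j|\le rQ_j/d\). By Lemma \ref{lem:slow} and the continuity of the limit in \(t\), it suffices to prove that
\begin{equation}\label{eq:goal}
\PP\big(|X_j|>rQ_j/d\ \text{ for all }j\big)\longrightarrow e^{-\Theta\sqrt t}.
\end{equation}

\emph{Resampling.} Let \(\mathcal G\) be the \(\sigma\)-field generated by the eigenvalues, \(\eta\) and \(b_0\), and let \(\mathcal E\coloneqq\mathcal E_0\cap\{\varsigma\le2\}\). Given \(\mathcal G\), the \(X_j\) are independent Gaussian variables, and their densities \(\varphi_j\) are uniformly bounded and uniformly Lipschitz. Take two conditionally independent copies \(X'\) and \(X''\) of \(X\), and realize \(X\) as
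\[
X_j=\begin{cases}X_j''&\text{if }\min\{|X_j'|,|X_j''|\}\le d^{-1/3},\\ X_j'&\text{otherwise.}\end{cases}
\]
This vector has the correct conditional law, because the condition is symmetric in \(X_j'\) and \(X_j''\). Let \(G_j'\) and \(Q_j'\) be computed from \(X'\) in place of \(X\).

By Lemma \ref{lem:slow}, with probability tending to one all the numbers \(rQ_j/d\) and \(rQ_j'/d\) are at most \(d^{-1/3}\). In that case \(|X_j|\le rQ_j/d\) if and only if \(|X_j''|\le rQ_j/d\). Next, on \(\mathcal E\),
\[
\EE\big[\,|X_i^2-X_i'^{\,2}|\ \big|\ \mathcal G\big]\le Cd^{-1/3}(1+\eta_i^2).
\]
Since \(Q_j\) is a Lipschitz function of \(G_j\), Proposition \ref{prop:curvature}(i) gives \(\EE[\one_{\mathcal E}|Q_j-Q_j'|]\le Cd^{-1/3}\log d\). Neither \(Q_j\) nor \(Q_j'\) involves the \(j\)-th coordinates of \(X'\) and \(X''\), so \(X_j''\) is conditionally independent of this pair. The probability that \(\mathcal E\) occurs and some \(|X_j''|\) lies between \(rQ_j/d\) and \(rQ_j'/d\) is therefore at most
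\[
\frac Cd\sum_j\EE\big[\one_{\mathcal E}|Q_j-Q_j'|\big]\longrightarrow0 .
\]
We may thus replace the event in \eqref{eq:goal} by the event that \(|X_j''|>rQ_j'/d\) for all \(j\). Given \(\mathcal G\) and \(X'\), this event has probability \(\prod_j(1-p_j)\), where, with probability tending to one,
\[
p_j=\frac{2r}d\,Q_j'\big(\varphi_j(0)+O(d^{-1/3})\big)\le Cd^{-1/3}.
\]
By bounded convergence, \eqref{eq:goal} follows once we show that \(\sum_jp_j\to\Theta\sqrt t\) in probability.

\emph{The intensity.} Represent \(X'\) as in \eqref{eq:X}. On \(\mathcal E\), replacing \(\varsigma\) by \(1\) changes each \(\varphi_j(0)\) by at most \(C|\varsigma-1|\), and each \(X_i'^{\,2}\) by at most \(C|\varsigma-1|(\eta_i^2+\tilde\eta_i^2)\). By Proposition \ref{prop:curvature}(i), the average over \(j\) of the absolute change in \(G_j'\) is \(O(d^{-1/2}\log d)\) in probability. So we may put \(\varsigma=1\). Then \(X_i'=\sqrt{v(\ell_i)}\,\xi_i\), where the pairs \((\xi_i,\eta_i)\) are as in Proposition \ref{prop:curvature}. Since \(v(\ell_i)=v(\ell_j)+\kappa(\ell_i-\ell_j)\),
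\[
G_j'=v(\ell_j)S_j+\frac\kappa d\sum_{i\ne j}\xi_i^2-\frac{b_0^2}{\ell_j}.
\]
Uniformly in \(j\), and in probability, this differs by \(o(\langle S_j\rangle)\) from the function \(G\) of \eqref{eq:SG} evaluated at \((\ell_j,S_j)\). Furthermore, \(\varphi_j(0)\) is a bounded continuous function of \((\ell_j,\eta_j)\), and its average over \(\eta_j\) is \((2\pi v(\ell_j))^{-1/2}\). By \eqref{eq:Q} and Proposition \ref{prop:curvature}(ii),
\[
\sum_jp_j\longrightarrow2\sqrt{\frac{2t}\gamma}\ \EE\sqrt{\frac{1+\gamma\ell G+\gamma^2\ell G^2/a}{2\pi\,v(\ell)}}=\Theta\sqrt t
\]
in probability. This proves \eqref{eq:goal} and the theorem.
\end{proof}

\section{Conclusion}
The square root in the reformulation of Sheriff and Chatterjee is enough to make plain ascent-descent solve noiseless linear inverse problems, except in the presence of a resonance. With Gaussian measurements, resonances almost surely do not occur when the signal is recoverable or the cost is polyhedral. The resulting method is slow: for polyhedral costs its local rate has order \(d^{-3}\), and the rescaled rate remains random in the limit, with the law \eqref{eq:limit}.

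Two questions are left open. Orbits that converge to a saddle point which is not strict do so geometrically, but we have not determined their exact rate. We have also not treated the variant of the algorithm that takes several ascent steps for each descent step.

\end{document}
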